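\documentclass{article}

\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\eGFB}{\epsilon\mathrm{GFB}}
\newcommand{\DUPOC}{\mathrm{DUPOC}}
\newcommand{\CIMCIC}{\mathrm{CIMCIC}}
\newcommand{\PB}{\mathrm{PB}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\Conf}{\mathrm{Conf}}
\newcommand{\Nice}{\mathrm{Nice}}
\newcommand{\draw}{\mathrm{draw}}

\title{A Note on When Robust Program Equilibria Are Compatible in $n$-Player Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider games played by programs that can read one another's code. In the Prisoner's Dilemma, three proof-based programs and one simulation-based program are known to be compatible: any two of them form a cooperative equilibrium. We extend this result to finite $n$-player games with rational payoffs. As in the earlier result, proof search is unbounded. The players agree on a target outcome with rational probabilities and on punishments, and may deviate to any program that halts almost surely. We show that every individually rational target is sustained by every combination of generalized versions of the three proof-based programs, provided that the submitted programs pass any prudence tests in use. For strictly individually rational targets, simulation-based programs can join if at least three players use proofs. With shared randomness, the same programs also work if nobody uses proofs, or if there are just two players. The remaining cases are impossible in general: with three or more players, of whom one or two use proofs and the rest only run the submitted programs as black boxes, some such targets cannot be sustained.
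\end{abstract}

\section{Introduction}

In a \textit{program game} (\citealp[Sect.\ 10.4]{Rubinstein1998}; \citealp{Tennenholtz2004}), the players of a normal-form game delegate their choices to programs, and every program sees the code of all the others. Tennenholtz's folk theorem says that every individually rational profile of mixed strategies is then an equilibrium outcome. Its proof uses programs that punish any change to the expected source code, however harmless.

More robust programs look at what the other programs do. Some search for proofs about them, as do $\DUPOC$, $\CIMCIC$ and PrudentBot $\PB_\theta$ \citep{Barasz2014,Critch2019,Critch2022}. Others run them, as does the $\epsilon$-grounded Fair Bot $\eGFB$ \citep{Oesterheld2019}. \citet[Theorem 1]{Oesterheld2022} proves that players of the Prisoner's Dilemma need not agree on a method: for $0<\epsilon\le 2/3$ and $\theta\le 1-\epsilon$, any two of these four programs cooperate and form a Nash equilibrium. He also remarks that these approaches do not give the folk theorem for $n$ players.

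How far does compatibility extend? With three or more players there is a new difficulty. A program must work out \textit{whom} to punish, and a player who is punishing someone may look just like a player who has deviated. In this note, I generalize the proof-based programs to \textit{provers} and the simulation-based one to a \textit{simulator}. I keep the idealization that provability can be decided. Payoffs and target probabilities are rational, and deviating programs must halt almost surely. The results, collected in Theorem~\ref{thm:main}, are as follows.
\begin{itemize}
\item Any combination of provers sustains any individually rational target, for any number of players and without shared randomness. The provers may use different sound theories. If some are prudent, the other submitted programs must pass their prudence tests; this corresponds to the condition $\theta\le1-\epsilon$.
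\item Let the target be strictly individually rational, and let $m$ players use provers and the rest simulators, with suitable common parameters. Under the same prudence condition, this is an equilibrium if $m\geq3$. With shared randomness it is also one if $m=0$ or $n=2$. No program needs to be told which method the others use.
\item For $n\geq3$ and $m\in\{1,2\}$, there is no such result, even after redesigning the programs. This assumes that provers halt against all opponents and that simulators only observe the actions that the submitted programs take against each other.
\end{itemize}
The main idea is to use L\"ob's theorem in the contrapositive. If it is not provable that everybody follows the target, then some particular player fails to provably honor such a proof. That player is the deviator.

The closest result for general games is due to \citet{Cooper2025}. They prove a folk theorem for simulation-based programs with shared randomness, and show that in their model Tennenholtz's theorem cannot be attained by such programs without it. Before their work, \citet{Kovarik2024} had noted that no robust folk theorem was known for more than two players. The case $m=0$ above is essentially Corollary 1 of Cooper et al., and my simulator borrows their technique of shifting a shared random sequence. On the proof-based side, \citet{Mennen2017} discusses games other than the Prisoner's Dilemma, \citet[Sect.\ 4.1]{Critch2022} treat proofs about action probabilities, and \citet{Duclaux2026} mechanize bounded proof-based and simulation-based programs for two players. I know of no earlier $n$-player folk theorem for L\"obian programs, either alone or mixed with simulators.

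\section{Defining the $n$-player program game}
\label{sec:setup}

The base game has players $1,\dots,n$ with $n\geq2$, finite action sets $A_i$ with $|A_i|\geq2$, and rational utilities $u_i$. Let $R>0$ bound all differences $u_i(a)-u_i(a')$. We consider two settings. In the \textit{private setting}, the \textit{target} is a profile $\sigma$ of mixed strategies. In the \textit{shared setting}, it is a distribution $\mu$ over action profiles. In both, the probabilities are rational, and $v_i$ denotes Player $i$'s expected utility under the target.

A \textit{punishment} of Player $k$ is a profile $\pi^k=(\pi^k_i)_{i\neq k}$ of independent mixed strategies. Write $w_k=\max_{a_k}u_k(a_k,\pi^k)$. The target is \textit{individually rational} if there are punishments with $w_k\le v_k$ for all $k$, and \textit{strictly} so if there are punishments with $w_k<v_k$ for all $k$. It has a \textit{common punishment} if the strict inequalities can be achieved with $\pi^k=\pi_{-k}$ for a single mixed profile $\pi$. This holds for every strictly individually rational target when $n=2$. It also holds whenever all players strictly prefer the target to some Nash equilibrium of the base game.

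We fix punishments that witness whichever of these properties is assumed. Since the real algebraic numbers form a real closed field, we can take their probabilities to be algebraic. Programs can then compare these probabilities with rationals.

A \textit{program} is a Turing machine with an oracle for the ordinary halting problem. It can thus decide provability in any recursively enumerable theory. Its input consists of the submitted profile $p=(p_1,\dots,p_n)$ and a private tape $x$ of fair random bits. In the shared setting, all programs also receive the same i.i.d.\ sequence $r=(r_0,r_1,\dots)$. Each $r_t=(s_t,g_t,y^1_t,\dots,y^n_t)$ has independent components:
\begin{itemize}
\item a recommended action profile $s_t\sim\mu$;
\item a bit $g_t$ that equals $1$ with a rational probability $\epsilon\in(0,1)$;
\item infinite strings $y^j_t$ of fair bits.
\end{itemize}
Write $r^t=(r_t,r_{t+1},\dots)$, and write $p_i(p;r,x)$ for the output of $p_i$. In the private setting, the argument $r$ is to be ignored. Player $i$'s action is $p_i(p;r,x^i)$, where $r,x^1,\dots,x^n$ are independent. A profile \textit{yields the target} if these actions have the target distribution.

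A profile $p$ is an \textit{equilibrium} if all its programs halt almost surely (a.s.) and the following holds for each player $k$. Whenever a program $q_k$ halts a.s.\ on $(q_k,p_{-k})$, the other programs do so too, and Player $k$'s expected utility is no higher than under $p$. Thus non-halting is available neither as a deviation nor as a threat. Deviators have the same oracle as everybody else.

\section{Defining the provers and the simulator}
\label{sec:programs}

I first fix a way to sample a mixed strategy $\tau$. Order its support and divide $[0,1]$ into consecutive closed intervals of lengths $\tau(a)$. The procedure $\draw(\tau,x)$ reads bits of $x$ until the dyadic interval that they determine lies inside one of these intervals, and returns the corresponding action. Player $i$'s \textit{prescribed action} is $\draw(\sigma_i,x)$ in the private setting and $s_{0,i}$ in the shared setting.

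Next come the statements that provers reason about. Given a profile $p$, let $\Conf_i(t)$ be the following formula of Peano arithmetic ($\PA$); see Appendix~\ref{app:PA} for the formalization.
\begin{itemize}
\item Private setting: for each $a\in A_i$, the probability that $p_i$ on $p$ outputs $a$ within $t$ steps is at most $\sigma_i(a)$.
\item Shared setting: on all tapes, if $p_i$ on $p$ halts within $t$ steps, then it outputs $s_{0,i}$.
\end{itemize}
Define
\[
\varphi_i:=\forall t\,\Conf_i(t),\qquad \Phi:=\bigwedge_{i}\varphi_i,\qquad
\Nice_i:=\forall t\,\Big[\Big(\forall t'<t\ \bigwedge_j\Conf_j(t')\Big)\to\Conf_i(t)\Big].
\]
These sentences are computable from the profile, which I omit from the notation. The last one says that Player $i$ is never the first to depart from the target, with time measured in computation steps. (The name follows \citealp{Axelrod1984}.) Let $\Box\psi$ express that $\psi$ is provable in $\PA$. Player $i$ is \textit{cleared} on the profile if
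\[
\PA\vdash\Box\Phi\to\Nice_i .
\]
This is a relative of the fairness condition of \citet{Critch2019}. It will be used with the following result.

\begin{lemma}[\citealp{Lob1955}]
For every sentence $\psi$, if $\PA\vdash\Box\psi\to\psi$, then $\PA\vdash\psi$.
\end{lemma}

Each prover has a \textit{test}. Let $T$ be $\PA$ together with any recursively enumerable set of true arithmetical axioms. The three tests for Player $i$ are:
\begin{center}
\begin{tabular}{ll}
$\DUPOC$: & $T\vdash\bigwedge_{j\neq i}\varphi_j$,\\[3pt]
$\CIMCIC$: & $T\vdash\varphi_i\to\bigwedge_{j\neq i}\varphi_j$,\\[3pt]
PrudentBot: & $T\vdash\bigwedge_{j\neq i}\varphi_j$, and $(j,p_j)\in Q$ for some $j\neq i$.
\end{tabular}
\end{center}
Here the \textit{prudence test} $Q$ is any recursively enumerable set. It represents the programs that the player regards as worth cooperating with. For $\PB_\theta$ in the Prisoner's Dilemma, these are the programs that, provably in $\PA+\mathrm{Con}(\PA)$, defect against DefectBot with probability at least $\theta$. Each player may choose a different $T$ and $Q$. A profile satisfies the \textit{prudence condition} if, for each player $i$ using PrudentBot, that player's set $Q$ contains $(j,p_j)$ for all $j\neq i$.

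Simulators see only actions, so provers need a way to reveal through their actions whom they blame. Let $b_i$ be $s_{0,i}$ in the shared setting, and the first action in the support of $\sigma_i$ in the private setting. Let $d_i$ be the first action in $A_i\setminus\{b_i\}$. Fix an integer $L\geq1$ and put $\delta=2^{-L}$. In the private setting, require $\delta\le\sigma_i(b_i)$ for all $i$. Then in both settings the prescribed action is $b_i$ whenever $x$ starts with $0^L$. The word $c_l=0^L1^l0$ will stand for the question ``Do you blame Player $l$?''

\medskip
\noindent\parbox{\linewidth}{
\textit{Prover for Player $i$}:\\
\textbf{Input}: profile $p$, tapes $r$ and $x$\\
\textbf{Output}: an action in $A_i$
\begin{algorithmic}[1]
\STATE If the test succeeds, \textbf{return} the prescribed action.
\STATE \textit{Blame} the least $k\neq i$ who is not cleared (or the least $k\neq i$, if there is none).
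\STATE If $x$ starts with $c_l$ for some $l\neq i$, \textbf{return} $d_i$ if $l=k$ and $b_i$ otherwise.
\STATE \textbf{return} $\draw(\pi^k_i,x)$.
\end{algorithmic}}
\medskip

A \textit{silent} prover omits line 3. A prover that keeps it is \textit{testifying}.

The simulator is \textit{grounded} if $g_0=1$ in the shared setting, and if $x$ starts with $0^L$ in the private setting. Let $\hat r$ be $r$ with $g_0$ set to $1$, and let $c_kx$ be the tape $x$ prefixed with $c_k$.

\medskip
\noindent\parbox{\linewidth}{
\textit{Simulator for Player $i$} (lines 4 and 5 are omitted in the private setting):\\
\textbf{Input}: profile $p$, tapes $r$ and $x$\\
\textbf{Output}: an action in $A_i$
\begin{algorithmic}[1]
\STATE If grounded, \textbf{return} the prescribed action.
\STATE For all $k\neq i$ and $j\notin\{i,k\}$, run $p_j(p;\hat r,c_kx)$. Say that $j$ \textit{accuses} $k$ if the result is not $b_j$.
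\STATE If some $k$ has at least two accusers, \textbf{return} $\draw(\pi^k_i,x)$ for the least such $k$.
\STATE Let $N=\min\{t:g_t=1\}$. For $1\le t\le N$ and $j\neq i$, run $H^j_t=p_j(p;r^t,y^j_{t-1})$.
\STATE If $H^k_t\neq s_{t,k}$ for some such $t$ and $k\ne i$, take the largest such $t$, then the least such $k$, and \textbf{return} $\draw(\pi^k_i,x)$.
\STATE \textbf{return} the prescribed action.
\end{algorithmic}}
\medskip

Lines 4 and 5 are a grim-trigger version of the program of \citet{Cooper2025}. Unlike theirs, it takes the private tapes of simulated programs from the shared sequence, so it need not detect the use of private randomness. The reliance on two witnesses in line 3 is familiar from repeated games with communication \citep{BenPorath1996}.

Any implementation that $\PA$ proves to follow one of these listings counts as a prover or simulator. A simulator must execute its calls step by step, so that a run is longer than each run that it calls. The players thus share the target, the punishments, $L$, $\epsilon$ and the conventions about tapes, but they need not share any code.

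\section{Compatibility and incompatibility results}

Call a profile $p$ \textit{standard} if it consists of provers and simulators and satisfies the prudence condition. When we consider a deviation $q=(q_k,p_{-k})$, the players other than $k$ are \textit{loyal}. On $p$ itself, all players count as loyal.

\subsection{Identifying the deviator}

\begin{lemma}\label{lem:all-cleared}
On any profile, if all players are cleared, then $\PA\vdash\Phi$. If $\Phi$ is true and all programs halt a.s., then the profile yields the target.
\end{lemma}

\begin{proof}
Strong induction on $t$, carried out in $\PA$, gives $\PA\vdash\bigwedge_i\Nice_i\to\Phi$. If all players are cleared, it follows that $\PA\vdash\Box\Phi\to\Phi$. L\"ob's theorem gives $\PA\vdash\Phi$.

The second claim is immediate in the shared setting. In the private setting, Player $i$ outputs each $a$ with probability at most $\sigma_i(a)$. These probabilities sum to $1$, so equality holds. The players' actions are independent because their tapes are.
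\end{proof}

The first half extends the L\"obian circle of \citet[Theorem 3.1]{Barasz2014}. The added induction is what lets simulators take part in it.

\begin{lemma}\label{lem:prover}
Let $q$ be any profile in which $q_i$ is a prover.
\begin{enumerate}
\item[(i)] If its test succeeds, then $\Phi$ is true.
\item[(ii)] If $q_i$ is a PrudentBot, assume that $(j,q_j)\in Q$ for some $j\neq i$. Then $\PA$ proves that $\Box\Phi$ implies that the test of $q_i$ succeeds. Moreover, Player $i$ is cleared.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The prover returns its prescribed action, so $\varphi_i$ is true. Each of the tests implies $T\vdash\varphi_i\to\bigwedge_{j\neq i}\varphi_j$. Since $T$ is sound, $\Phi$ is true.

(ii) Both $\bigwedge_{j\neq i}\varphi_j$ and $\varphi_i\to\bigwedge_{j\neq i}\varphi_j$ are propositional consequences of $\Phi$. Hence $\PA$ proves that $\Box\Phi$ implies their provability in $T$. The additional clause in PrudentBot's test is a true $\Sigma_1$ sentence, so $\PA$ proves it. This gives the first claim. Also, $\PA$ proves that success of the test implies $\varphi_i$, and that $\varphi_i$ implies $\Nice_i$.
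\end{proof}

\begin{lemma}\label{lem:loyal}
Let $p$ be standard. Then all players are cleared on $p$. If $n\geq3$, then all loyal players are cleared on every deviation $q=(q_k,p_{-k})$.
\end{lemma}

\begin{proof}
In both cases there are at least two loyal players. By the prudence condition, Lemma~\ref{lem:prover}(ii) therefore applies to every loyal prover. It remains to consider a loyal simulator $i$.

In the shared setting, $\PA$ proves $\Nice_i$ outright, as follows. Assume $\Conf_j(t')$ for all $j$ and all $t'<t$, and take a run of the simulator that halts within $t$ steps. Each of its calls takes fewer than $t$ steps, and so returns the action recommended at the start of the sequence that it was given. Thus line 2 finds no accusation and line 5 finds no discrepancy. The run returns $s_{0,i}$.

In the private setting, reason in $\PA$ under the assumption $\Box\Phi$. Every loyal prover's test succeeds, and every loyal simulator is grounded on tapes starting with $0^L$. So each call to a loyal player $j$ in line 2 returns $b_j$. At most one player is not loyal, so nobody has two accusers. Hence the simulator returns its prescribed action whenever it halts. This gives $\varphi_i$ and thus $\Nice_i$.
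\end{proof}

\begin{lemma}\label{lem:halt}
Let $p$ be standard. Then all programs halt a.s.\ on $p$, and $p$ yields the target. If $q_k$ halts a.s.\ on $q=(q_k,p_{-k})$, then so do the loyal programs.
\end{lemma}

\begin{proof}
We treat $p$ and $q$ together. Provers and grounded simulators halt a.s., since $\draw$ does. The tapes $(\hat r,c_lx)$ used in line 2 are distributed as $(r,x)$ conditioned on an event of positive probability, and simulators are grounded on them. So all calls in line 2 halt a.s. This settles halting in the private setting.

In the shared setting, $N$ is a.s.\ finite. We show by induction on $h$ that loyal simulators halt a.s.\ given $N=h$. For $h=0$ they are grounded. Given $N=h\ge t\geq1$, the tapes $(r^t,y^j_{t-1})$ are distributed as $(r,x)$ given $N=h-t$. This event has positive probability, so calls in line 4 to provers and to the deviator halt a.s. Calls to loyal simulators halt a.s.\ by the induction hypothesis.

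Finally, $p$ yields the target by Lemmas~\ref{lem:all-cleared} and~\ref{lem:loyal} and the soundness of $\PA$.
\end{proof}

\begin{proposition}\label{prop:blame}
Let $p$ be standard, and let $q_k$ halt a.s.\ on $q=(q_k,p_{-k})$. Then either $q$ yields the target, or the test of every loyal prover fails and every loyal prover blames Player $k$.
\end{proposition}

\begin{proof}
If some loyal prover's test succeeds, then $\Phi$ is true by Lemma~\ref{lem:prover}(i). So $q$ yields the target by Lemmas~\ref{lem:all-cleared} and~\ref{lem:halt}.

Now suppose that there is a loyal prover and that the tests of all loyal provers fail. If $n=2$, only Player $k$ can be blamed. If $n\geq3$, all loyal players are cleared by Lemma~\ref{lem:loyal}. If Player $k$ were cleared as well, then $\Box\Phi$ would be true by Lemma~\ref{lem:all-cleared}. The loyal provers' tests would then succeed by Lemma~\ref{lem:prover}(ii), a contradiction. So $k$ is the only player who is not cleared.
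\end{proof}

Note that the provers never have to prove that Player $k$ misbehaves. The proposition also covers deviators about whose actions nothing useful is provable.

\subsection{Compatibility of the provers with each other}

\begin{proposition}\label{prop:provers}
In either setting, let the target be individually rational. Then every standard profile of silent provers is an equilibrium and yields the target.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:halt} gives the outcome and the halting requirements. By Proposition~\ref{prop:blame}, a deviator $k$ either gets $v_k$ or faces the actions $\draw(\pi^k_i,x^i)$, $i\neq k$. These actions are independent of each other and of Player $k$'s action, which is a function of $(r,x^k)$. So in the second case Player $k$ gets at most $w_k\le v_k$.
\end{proof}

When there are no simulators, the same proofs work with $\varphi_i$ in place of $\Nice_i$ in the definition of being cleared. Blame then depends only on provable statements about outputs, and not on running times.

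\subsection{Compatibility of the provers with the simulator}

In this subsection the target is strictly individually rational and all provers are testifying. Put $\gamma=\min_k(v_k-w_k)$, so that $0<\gamma\le R$. Put $\eta=2^{-L-n-1}$. For each $k$, a random tape starts with $c_k$ with probability at least $\eta$. Choose $L$ large enough and then, in the shared setting, $\epsilon$ small enough that
\begin{equation}\label{eq:parameters}
n\delta\le\frac{\gamma}{2R},\qquad \frac{\epsilon}{\eta}\le\frac{\gamma}{2R}.
\end{equation}
Throughout, $p$ is standard and $q_k$ halts a.s.\ on $q=(q_k,p_{-k})$. We distinguish cases by the number of loyal provers.

\begin{lemma}\label{lem:couple}
Suppose that, outside an event of probability at most $\gamma/R$, every loyal player $i$ plays $\draw(\pi^k_i,x^i)$. Then Player $k$ gets at most $v_k$.
\end{lemma}

\begin{proof}
Keep Player $k$'s action, and replace the loyal players' actions by $\draw(\pi^k_i,x^i)$ everywhere. This changes Player $k$'s expected utility by at most $\gamma$. By independence, the new expected utility is at most $w_k\le v_k-\gamma$.
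\end{proof}

\begin{proposition}\label{prop:two}
In either setting, if there are at least two loyal provers, then Player $k$ gets at most $v_k$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:blame}, we may assume that the loyal provers' tests fail and that they all blame $k$. In line 2 of a loyal simulator, they accuse $k$ and nobody else. Loyal simulators accuse nobody. So $k$ has at least two accusers, while any other player can be accused only by $k$. Every loyal simulator that is not grounded therefore returns $\draw(\pi^k_i,x^i)$. So does every loyal prover whose tape does not start with $0^L$. The exceptions have total probability at most $n\delta$ in the private setting and $n\delta+\epsilon$ in the shared setting. Now apply \eqref{eq:parameters} and Lemma~\ref{lem:couple}.
\end{proof}

The next argument adapts the repeated-game reasoning of \citet{Oesterheld2019} and \citet{Cooper2025} to our simulator.

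\begin{proposition}\label{prop:zero}
In the shared setting, if there is no loyal prover, then Player $k$ gets at most $v_k$.
\end{proposition}

\begin{proof}
Only $k$ can accuse anyone, so no loyal simulator ever returns in line 3. Put $y^j_{-1}=x^j$. For all $t\geq0$ and all $j$, define
\[
H^j_t=q_j(q;r^t,y^j_{t-1}),\qquad N_t=\min\{h\geq t:g_h=1\}.
\]
These are a.s.\ all defined, and $H_0$ is the actual outcome. Say that $j$ \textit{departs at $t$} if $H^j_t\neq s_{t,j}$. Call $t$ \textit{clean} if $k$ departs at no $h$ with $t<h\le N_t$.

I claim that for loyal $i$, we have $H^i_t=s_{t,i}$ if $t$ is clean, and $H^i_t=\draw(\pi^k_i,y^i_{t-1})$ otherwise. Use induction on $N_t-t$. If $N_t=t$, then $t$ is clean and the simulator is grounded. Otherwise it computes $H^j_h$ for $j\neq i$ and $t<h\le N_t$. For these $h$ we have $N_h=N_t$. If $t$ is clean, so are all these $h$, and the simulator sees no departure. If $t$ is not clean, let $h$ be the largest of these indices at which $k$ departs. All indices from $h$ to $N_t$ are clean, so no loyal player departs at any of them. Line 5 therefore selects $h$ and $k$. This proves the claim.

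Let $F_t$ be the event that $t$ is clean and $k$ departs at $t$. It is determined by $(r^t,y^k_{t-1})$ in the same way for every $t$. So its probability $f$ does not depend on $t$, and it is independent of $g_0,\dots,g_{t-1}$. The event that $0$ is not clean is the disjoint union, over $t\geq1$, of the events $F_t\cap\{g_0=\dots=g_{t-1}=0\}$. Its probability is therefore
\[
\rho=f\sum_{t\geq1}(1-\epsilon)^t=f\,\frac{1-\epsilon}{\epsilon}.
\]
Whether $0$ is clean is determined by $g_0$, $y^k_0$ and $r^1$, so it is independent of $s_0$. If $0$ is clean, Player $k$ gets $u_k(s_0)$, plus at most $R$ on the event $F_0$. Given that $0$ is not clean, Player $k$ expects at most $w_k$, because the loyal private tapes are independent of $(r,x^k)$. Player $k$'s expected utility is thus at most
\[
(1-\rho)v_k+Rf+\rho w_k\le v_k+f\Big(R-\gamma\,\frac{1-\epsilon}{\epsilon}\Big).
\]
This is at most $v_k$, since \eqref{eq:parameters} gives $\epsilon\le\gamma/(2R)\le\gamma/(R+\gamma)$.
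\end{proof}

\begin{proposition}\label{prop:one}
In the shared setting with a common punishment, if there is exactly one loyal prover, then Player $k$ gets at most $v_k$.
\end{proposition}

\begin{proof}
Let $j$ be the loyal prover. By Proposition~\ref{prop:blame}, we may assume that its test fails and that it blames $k$. It then plays $\draw(\pi_j,x^j)$ except with probability at most $\delta$.

Suppose that $y^j_{t-1}$ starts with $c_k$ for some $1\le t\le N$. Then $H^j_t\neq s_{t,j}$, so every loyal simulator $i$ returns in line 3 or line 5. Whomever it selects there, it plays $\draw(\pi_i,x^i)$. The probability that there is no such $t$ is at most
\[
\sum_{h\geq0}\epsilon(1-\epsilon)^h(1-\eta)^h\le\epsilon/\eta .
\]
Now apply \eqref{eq:parameters} and Lemma~\ref{lem:couple}.
\end{proof}

\subsection{Compatibility with other programs in two-player games}

For $n=2$, we can also include programs such as the original $\eGFB$. Call a program for Player $i$ \textit{reciprocal} if it has two properties:
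\begin{itemize}
\item $\PA\vdash\Nice_i$ on every profile in which Player $i$ submits it.
\item Whenever the opponent halts a.s.\ against it, it halts a.s.\ too, and the opponent gets at most $v_{-i}$.
\end{itemize}

\begin{proposition}\label{prop:reciprocal}
In either setting, let $n=2$ and let the target be individually rational. Suppose that each of $p_1,p_2$ is a silent prover or is reciprocal, and that the prudence condition holds. If neither is a prover, suppose also that they halt a.s.\ against each other. Then $p$ is an equilibrium and yields the target.
\end{proposition}

\begin{proof}
Provers halt a.s.\ on all profiles, so both programs halt a.s.\ in every case. Both players are cleared, by definition or by Lemma~\ref{lem:prover}(ii). Lemma~\ref{lem:all-cleared} gives the outcome. A reciprocal program deters deviations by definition. Against a prover, a deviator $k$ gets $v_k$ if the test succeeds, by Lemmas~\ref{lem:prover}(i) and~\ref{lem:all-cleared}, and at most $w_k$ if it fails.
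\end{proof}

Under our halting conventions, this contains the theorem of \citet{Oesterheld2022}. Take the private setting, the target $(C,C)$ and the punishment $D$, with payoffs $3$ for mutual cooperation, $1$ for mutual defection, and $4$ and $0$ otherwise. The silent provers with $T=\PA$ are then $\DUPOC$, $\CIMCIC$ and $\PB_\theta$, where ``cooperates'' is read as ``has no run that outputs $D$''.

The program $\eGFB$ plays $C$ with probability $\epsilon$ and otherwise returns the result of running its opponent. It outputs $D$ only after a shorter run has done so, so $\PA$ proves that it is nice. It halts a.s.\ against itself and against any opponent that halts a.s. An opponent who cooperates with probability $c$ gets $3-(2-3\epsilon)(1-c)$. Hence $\eGFB$ is reciprocal for $0<\epsilon\le2/3$. Finally, $\PA+\mathrm{Con}(\PA)$ proves that against DefectBot the three provers defect and $\eGFB$ defects with probability $1-\epsilon$. So the prudence condition holds for $\theta\le1-\epsilon$.

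\subsection{Incompatibility with one or two provers}

The common punishment in Proposition~\ref{prop:one} cannot be dispensed with, and this is not due to the particular programs above. Call a program \textit{terminating} if it halts a.s.\ on every profile. Provers are terminating. So are programs that run a bounded proof search or compare source code.

Call a program \textit{black-box} if it uses the profile $p$ only through calls $p_j(p;r',x')$. It may compute the tapes $r',x'$ from its own tapes and earlier results. It waits for each call to return and learns only the resulting action. In particular, it does not observe running times or substitute other programs into the profile. Our simulator and $\eGFB$ are black-box.

For $n\geq3$, define a game $G_n$ as follows. Player 3 has actions $C,P_1,P_2$, and all other players have actions $C,D$. If everybody plays $C$, then Players 1 and 2 get $0$ and the others get $5$. At every other action profile, Players $3,\dots,n$ get $0$, and
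\[
u_1(a)=\begin{cases}-1&\text{if }(a_2,a_3)=(D,P_1),\\ 2&\text{otherwise,}\end{cases}
\qquad
u_2(a)=\begin{cases}-1&\text{if }(a_1,a_3)=(D,P_2),\\ 2&\text{otherwise.}\end{cases}
\]
The target $(C,\dots,C)$ is strictly individually rational and is the unique maximizer of total utility. Player 3 cannot help to punish both of Players 1 and 2 at once, so
\begin{equation}\label{eq:sum}
u_1(a)+u_2(a)\geq1\quad\text{for all }a\neq(C,\dots,C).
\end{equation}
The following proof combines diagonalization with an indistinguishability argument of the kind used for Byzantine agreement \citep{Fischer1986}.

\begin{proposition}\label{prop:impossible}
In either setting, $G_n$ has no equilibrium $p$ that yields $(C,\dots,C)$ and in which $p_1$ is terminating and $p_3,\dots,p_n$ are black-box. No assumption is made on $p_2$.
\end{proposition}

\begin{proof}
Suppose that $p$ is such an equilibrium. We construct two deviations,
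\[
q'=(p_1,q_2,p_3,\dots,p_n)\quad\text{and}\quad q''=(q_1,p_2,p_3,\dots,p_n).
\]
Both $q_1$ and $q_2$ ignore the profile that they are given. On tapes $r,x$, the program $q_1$ returns $p_1(q';r,x)$. The program $q_2$ computes, for $t=1,2,\dots$, the probabilities $\alpha_t$ and $\beta_t$ that $p_1$ on $q'$ outputs $C$ and $D$, respectively, within $t$ steps. It stops at the first $t$ with $\alpha_t>1/2$ or $\beta_t>0$. If $\alpha_t>1/2$, it returns $D$. Otherwise it returns $p_2(q'';r,x)$.

The code of $q_1$ is computable from that of $q_2$, so Kleene's recursion theorem provides such programs. The search stops because $p_1$ is terminating. Its result does not depend on the tapes of $q_2$.

First suppose that it stops with $\alpha_t>1/2$. Then $q_2$ always halts and plays $D$. Since $p$ is an equilibrium, all programs halt a.s.\ on $q'$. Player 2 gets $2$ whenever Player 1 plays $C$, and at least $-1$ otherwise. So Player 2's expected utility is positive, a contradiction.

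Otherwise, Player 1 plays $D$ with positive probability on $q'$. For all tapes, we have the following equalities of partial functions:
\[
q_1(q'';r,x)=p_1(q';r,x),\qquad q_2(q';r,x)=p_2(q'';r,x).
\]
That is, Players 1 and 2 each behave identically on $q'$ and $q''$. The same holds for every $j\geq3$. To see this, take a halting run of $p_j$ on one of the two profiles and use induction on its length. Its calls to Players 1 and 2 have the same results on the other profile by the displayed equalities. Its other calls do so by the induction hypothesis. Since $p_j$ is black-box, it makes the same calls and returns the same action on the other profile.

The program $q_1$ halts a.s.\ because $p_1$ is terminating. Since $p$ is an equilibrium, all programs halt a.s.\ on $q''$, and hence also on $q'$. The two profiles yield the same distribution $\nu$. By \eqref{eq:sum},
\[
\mathbb E_\nu[u_1]+\mathbb E_\nu[u_2]\geq\nu(a_1=D)>0 .
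\]
So Player 1 profits from $q_1$ or Player 2 profits from $q_2$, again a contradiction.
\end{proof}

\section{Conclusion}

The following theorem collects our results.

\begin{theorem}\label{thm:main}
Consider an $n$-player game and a target in the model of Section~\ref{sec:setup} (rational payoffs and target probabilities, oracle programs, and deviations that halt a.s.).
\begin{enumerate}
\item[(a)] Let the target be individually rational. In either setting, every profile of silent $\DUPOC$, $\CIMCIC$ and PrudentBot provers that satisfies the prudence condition is an equilibrium and yields the target. If $n=2$, reciprocal programs may be used too, provided that the pair halts a.s.
\item[(b)] Let the target be strictly individually rational, and choose the parameters as in \eqref{eq:parameters}. Every profile of $m$ testifying provers and $n-m$ simulators that satisfies the prudence condition yields the target. It is an equilibrium in each of these cases:
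\begin{itemize}
\item $m\geq3$, in either setting;
\item $m=0$, in the shared setting;
\item $m$ is arbitrary and a common punishment is used, in the shared setting.
\end{itemize}
\item[(c)] Fix $n$ and a set $M$ of players, and consider the shared setting. Require the players in $M$ to submit terminating programs and the others to submit black-box programs, with deviations unrestricted by this requirement. Then all strictly individually rational targets of all $n$-player games are yielded by such equilibria if and only if $n=2$ or $|M|\notin\{1,2\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Propositions~\ref{prop:provers} and~\ref{prop:reciprocal}.

In part (b), Lemma~\ref{lem:halt} gives the outcome and the halting requirements. If $m\geq3$, any deviation leaves at least two loyal provers, so Proposition~\ref{prop:two} applies. If $m=0$, Proposition~\ref{prop:zero} applies. With a common punishment, Propositions~\ref{prop:two}, \ref{prop:zero} and~\ref{prop:one} cover every number of loyal provers.

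For the ``if'' direction of (c), apply (b) with $\DUPOC$ provers for the players in $M$. Recall that for $n=2$ a common punishment always exists. For the converse, let $n\geq3$, relabel the players so that $M=\{1\}$ or $M=\{1,2\}$, and apply Proposition~\ref{prop:impossible}.
\end{proof}

So the compatibility of the proof-based methods with each other is a general phenomenon, and it extends to the whole range of the folk theorem for rational targets. Their compatibility with simulation depends on the number of provers. A prover can identify a deviator unaided. A black-box simulator may need two provers to agree, and it takes three for two to remain after any deviation. I have not addressed bounded proof search. Nor does Proposition~\ref{prop:impossible} rule out that simulators could do better by running programs against substitute opponents.

\begin{thebibliography}{99}

\bibitem[Axelrod(1984)]{Axelrod1984}
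R.~Axelrod (1984). \textit{The Evolution of Cooperation}. Basic Books.

\bibitem[Barasz et~al.(2014)]{Barasz2014}
M.~Barasz, P.~Christiano, B.~Fallenstein, M.~Herreshoff, P.~LaVictoire and E.~Yudkowsky (2014). Robust cooperation in the Prisoner's Dilemma: Program equilibrium via provability logic. arXiv:1401.5577.

\bibitem[Ben-Porath and Kahneman(1996)]{BenPorath1996}
E.~Ben-Porath and M.~Kahneman (1996). Communication in repeated games with private monitoring. \textit{Journal of Economic Theory} 70(2), 281--297.

\bibitem[Cooper et~al.(2025)]{Cooper2025}
E.~Cooper, C.~Oesterheld and V.~Conitzer (2025). Characterising simulation-based program equilibria. \textit{Proceedings of AAAI 2025}. arXiv:2412.14570.

\bibitem[Critch(2019)]{Critch2019}
A.~Critch (2019). A parametric, resource-bounded generalization of L\"ob's theorem, and a robust cooperation criterion for open-source game theory. \textit{Journal of Symbolic Logic} 84(4), 1368--1381.

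\bibitem[Critch et~al.(2022)]{Critch2022}
A.~Critch, M.~Dennis and S.~Russell (2022). Cooperative and uncooperative institution designs: Surprises and problems in open-source game theory. arXiv:2208.07006.

\bibitem[Duclaux et~al.(2026)]{Duclaux2026}
C.~Duclaux, R.~Formenti, P.~Cobben, T.~J.~Zhang, B.~Sch\"olkopf and Z.~Jin (2026). Formalization, transparency, and collusion in open-source game theory. arXiv:2611.33193.

\bibitem[Fischer et~al.(1986)]{Fischer1986}
M.~J.~Fischer, N.~A.~Lynch and M.~Merritt (1986). Easy impossibility proofs for distributed consensus problems. \textit{Distributed Computing} 1(1), 26--39.

\bibitem[Kova\v{r}\'ik et~al.(2024)]{Kovarik2024}
V.~Kova\v{r}\'ik, C.~Oesterheld and V.~Conitzer (2024). Recursive joint simulation in games. arXiv:2402.08128.

\bibitem[L\"ob(1955)]{Lob1955}
M.~H.~L\"ob (1955). Solution of a problem of Leon Henkin. \textit{Journal of Symbolic Logic} 20(2), 115--118.

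\bibitem[Mennen(2017)]{Mennen2017}
A.~Mennen (2017). Modal combat for games other than the prisoner's dilemma. Online post, Intelligent Agent Foundations Forum.

\bibitem[Oesterheld(2019)]{Oesterheld2019}
C.~Oesterheld (2019). Robust program equilibrium. \textit{Theory and Decision} 86(1), 143--159.

\bibitem[Oesterheld(2022)]{Oesterheld2022}
C.~Oesterheld (2022). A note on the compatibility of different robust program equilibria of the Prisoner's Dilemma. arXiv:2211.05057.

\bibitem[Rubinstein(1998)]{Rubinstein1998}
A.~Rubinstein (1998). \textit{Modeling Bounded Rationality}. MIT Press.

\bibitem[Tennenholtz(2004)]{Tennenholtz2004}
M.~Tennenholtz (2004). Program equilibrium. \textit{Games and Economic Behavior} 49(2), 363--373.

\end{thebibliography}

\appendix

\section{Expressing statements about random oracle programs in PA}
\label{app:PA}

The arguments that take place inside $\PA$ concern only finite runs, so they need no measure theory.

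View each tape as a sequence of independent cells, each holding a bit or a recommendation $s_t$. A cell has finitely many permitted values, each of positive rational probability. Tapes are read by moving a head, so a run of $t$ steps depends only on an initial segment whose length is bounded in terms of $t$. A run is a finite sequence of configurations in which each oracle answer agrees with the $\Sigma_1$ formula for halting. This is an arithmetical notion. By induction, $\PA$ proves that each sufficiently long finite assignment of cell values determines a unique run for $t$ steps.

In the shared setting, $\Conf_i(t)$ quantifies over these finite assignments, always including the cell $s_0$. In the private setting, it compares a finite sum of dyadic rationals with $\sigma_i(a)$. Since $\PA$ has induction for all arithmetical formulas, it can define these sums and carry out the induction in Lemma~\ref{lem:all-cleared}. A program with the oracle can compute such finite sums exactly in either setting, as required in Proposition~\ref{prop:impossible}.

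Beyond the listings, we used two facts inside $\PA$. First, a completed call is a run of the called program on the tapes passed to it, and it is shorter than the calling run. This is the correctness of step-by-step simulation. Second, a program that returns its prescribed action whenever it halts satisfies $\varphi_i$. In the shared setting this is the definition of $\varphi_i$. In the private setting, the bit strings on which $\draw(\sigma_i,\cdot)$ stops with output $a$ determine dyadic intervals with disjoint interiors inside an interval of length $\sigma_i(a)$. Any finite number of them therefore have total length at most $\sigma_i(a)$.

Almost sure halting and all bounds on expected utility are established outside $\PA$.

\end{document}
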